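\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mean--Variance Reinforcement Learning by One Lyapunov Function:\\ A Short Proof of Convergence and Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the model-free actor--critic algorithm of Huang, Jia and Zhou for continuous-time mean--variance portfolio selection in a multi-stock Black--Scholes market. Their analysis gives almost sure convergence and a Sharpe ratio regret of order $\sqrt N$, up to logarithms, over $N$ episodes. We give a short, self-contained proof of these results. A single convex Lyapunov function controls the policy mean, the policy covariance and the Lagrange multiplier together, and everything follows from one scalar recursion. For the same algorithm and hyperparameters, the proof yields more: all three parameters converge at the mean-square rate $O(1/n)$, and the regret is $O(\log N)$.
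\end{abstract}

\section{Introduction}

This paper concerns an investor who seeks a mean--variance (MV) efficient portfolio in a Black--Scholes market with unknown coefficients. \citet{HJZ}, henceforth HJZ, proposed a reinforcement learning (RL) algorithm for this problem that never estimates the coefficients. After each episode it takes a projected stochastic approximation step in three parameters: the feedback vector $\phi_1$ and the covariance $\phi_2$ of a Gaussian policy, and a Lagrange multiplier $w$. Their main guarantees are Theorems 2 and 4 of that paper. The parameters converge almost surely, the mean-square error of $\phi_1$ after $n$ episodes is $O((\log n)^p\log\log n/n)$ for some $p>0$, and the cumulative loss in Sharpe ratio is $O(\sqrt{N(\log N)^p\log\log N})$.

The original proof, which is the only one we know, proceeds in stages. It first obtains convergence of $(\phi_1,\phi_2)$, using a second norm when the return covariance is not the identity. It then derives a rate for $\phi_1$, and uses that rate in a separate argument for $w$. The difficulty is that the parameters are coupled. The force pulling $\phi_1$ to its limit can be weak when $\phi_2$ is small, and $w$ is pushed away from its limit when $\phi_1$ points in the wrong direction.

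Our contribution is to replace these stages by a single inequality. Let $V$ be the sum of squared errors for $\phi_1$ and $w$ and a log-determinant divergence for $\phi_2$. We observe three things.
\begin{enumerate}
\item Each bad effect of the coupling is paid for by another term of $V$. When $\phi_2$ is small, its own term decreases at a fixed speed. The push on $w$ is absorbed by the decrease of the $\phi_1$ term, through the same Cauchy--Schwarz inequality that identifies the best Sharpe ratio.
\item As a result $V$ decreases on average at speed $c\min(1,V)$. Hence $U=e^V-1$ decreases at speed $cU$ on the whole parameter space.
\item The direction $-\nabla U$ points into the projection sets, so projecting costs nothing to first order.
\end{enumerate}
With step sizes $a_n$, the values $U_n$ of $U$ along the iterates therefore satisfy
\[
\E[U_{n+1}\mid\F_n]\le(1-ca_n)U_n+Ca_n^2 .
\]
Convergence, the rate $O(1/n)$ and the regret $O(\log N)$ each follow in a few lines. The proof needs only It\^o calculus, standard moment inequalities and the supermartingale convergence theorem.

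\subsection*{Related Literature}

\paragraph{RL for MV problems} The multiplier formulation is due to \citet{ZhouLi}, the exploratory formulation to \citet{WZZ} and \citet{WangZhou}, and the policy gradient to \citet{JiaZhou}. The algorithm studied here belongs to HJZ, as do the formulas for its mean increments and for the Sharpe ratio, which we derive again. Recently \citet{CYZ} obtained a nearly $1/n$ performance rate for a different, model-based algorithm with Bayesian filtering. They use the fact that the Sharpe ratio loss is locally quadratic, which also appears in HJZ and which we use as well. \citet{CCW} prove local joint convergence of policy and multiplier for other algorithms under latent volatility. In linear--quadratic control, \citet{Basei} obtain nearly logarithmic regret with a model-based method.

\paragraph{Lyapunov methods in stochastic approximation} The ingredients of our argument are known. Expanding projections are studied by \citet{Andradottir} and \citet{AndrieuVihola}. The last step of our proof is the classical one of \citet{RobbinsSiegmund} and \citet{Chung}, and \citet{HaqueMaguluri} give a general framework based on a smooth Lyapunov function compatible with the projection. The update of $\phi_2$ is a natural gradient step, as in \citet{Akimoto}, and the Kullback--Leibler divergence is a standard Lyapunov function for such steps \citep{Kumar}. Exponentiating a function with constant negative drift goes back at least to \citet{Hajek}; see \citet{Law} for stochastic approximation. What we add is the particular function $U$ and the verification that it fits both the coupled dynamics and the projections.

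\medskip
Section \ref{sec:model} sets up the problem. Section \ref{sec:results} recalls the algorithm and states the results, and Section \ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Mean--Variance Portfolio Choice with Exploration}\label{sec:model}

\subsection{Market and investor}

There are $d$ stocks with constant excess return vector $m=\mu-r\mathbf 1\ne0$ and constant volatility matrix $\sigma$, where $\Sigma=\sigma\sigma^\top$ is positive definite. Discounted holdings $u(t)\in\R^d$ produce the discounted wealth
\begin{equation}\label{eq:wealth}
\dd x(t)=u(t)^\top\big(m\,\dd t+\sigma\,\dd W(t)\big),\qquad x(0)=x_0>0,
\end{equation}
where $W$ is a standard Brownian motion. The investor wants to minimize the variance of $x(T)$ subject to $\E x(T)=z$, where $z>x_0$. The constraint is handled by a multiplier $w$, and exploration is rewarded by entropy with a weight $\gamma>0$. Put $k=Tm^\top\Sigma^{-1}m>0$. The parameters to be learned are
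\[
\phi_1^*=\Sigma^{-1}m,\qquad \phi_2^*=\frac\gamma2\Sigma^{-1},\qquad w^*=\frac{ze^k-x_0}{e^k-1}>x_0 .
\]
We write $\psi=(\phi_1,\phi_2,w)\in\Psi:=\R^d\times\mathbb S^d_{++}\times\R$ and $\psi^*=(\phi_1^*,\phi_2^*,w^*)$. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product (Frobenius for matrices), and $\|\cdot\|$ denotes the operator norm.

\subsection{Stochastic policies}

Fix $\kappa\in\R$, which is the hyperparameter $\theta_3=\phi_3$ of HJZ. Let $D=D(t)=e^{-\kappa(T-t)}$ and $y=x-w$. The policy and the critic are
\begin{align*}
\pi(\cdot\mid t,x)&=\mathcal N\big(-\phi_1y,\;D^{-1}\phi_2\big),\\
J(t,x)&=Dy^2+\theta_2(t^2-T^2)+\theta_1(t-T)-(w-z)^2 .
\end{align*}
A draw from the policy is thus
\begin{equation}\label{eq:action}
u=-\phi_1y+D^{-1/2}\phi_2^{1/2}\zeta,\qquad \zeta\sim\mathcal N(0,I).
\end{equation}
We write $\E_\zeta$ for the average over $\zeta$ with $(t,x)$ held fixed.

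As in HJZ, time discretization is ignored. The action is redrawn at every instant, and $\dd J$ is expanded by It\^o's formula with $u$ as the control. A continuum of independent draws is not jointly measurable, so we specify what the resulting integrals mean. Every integrand below is a polynomial in $\zeta$, say $F=\sum_jF_j(t,x)H_j(\zeta)$ in the orthonormal Hermite basis with $H_0=1$. With independent copies $W^j$ of $W$, we read
\[
\int F\,\dd t=\int\E_\zeta F\,\dd t,\qquad \int F\,\dd W=\sum_j\int F_j\,\dd W^j .
\]
The second integral has quadratic variation $\int\E_\zeta|F|^2\,\dd t$. This is the grid-sampling limit of \citet{BenderThuan}, written in a basis. The wealth then solves a linear stochastic differential equation and has the law of the exploratory wealth used in HJZ. We use this convention only to compute means and to bound moments, and these steps read the same in the formal calculus of HJZ.

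\section{Guarantees for the Algorithm in the Black--Scholes Market}\label{sec:results}

\subsection{The algorithm}

An episode run with parameters $(\psi,\theta)$ returns the vector $G=(Z_1,\,-Z_2,\,x(T)-z)$, where\footnote{In its appendix, HJZ replaces $\log\pi$ inside the brackets by $\E_\zeta\log\pi$ and adds $\gamma\,\dd t$ times the gradient of this average. The $\dd W$ terms and the $\zeta$-averages of the $\dd t$ terms are unchanged, so our results cover that version too.}
\[
Z_1=\int_0^T\frac{\partial\log\pi}{\partial\phi_1}\,\big[\dd J+\gamma\log\pi\,\dd t\big],\qquad
Z_2=\int_0^T\frac{\partial\log\pi}{\partial\phi_2^{-1}}\,\big[\dd J+\gamma\log\pi\,\dd t\big].
\]
For $L\ge1$ define the compact convex set
\[
K(L)=\{|\phi_1|\le L\}\times\{|\phi_2|\le L,\ \phi_2\succeq L^{-1}I\}\times\{|w|\le\sqrt L\}\subset\Psi .
\]
Starting from a fixed $\psi_1\in\Psi$, the algorithm runs episode $n$ with fresh noise, observes $G_n$, and sets
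\begin{equation}\label{eq:update}
\psi_{n+1}=\Pi_{K(L_n)}\big(\psi_n-a_nG_n\big),\qquad a_n=\frac{\alpha}{n+\beta}.
\end{equation}
Here $\Pi$ is the Euclidean projection, $\alpha,\beta>0$, and $\psi_n=(\phi_{1,n},\phi_{2,n},w_n)$. Since $K(L)$ is a product, \eqref{eq:update} is exactly the three projected updates of HJZ. The critic parameter $\theta=(\theta_1,\theta_2)$ is updated by a temporal-difference step projected onto a fixed box $\Theta$. We need only that it stays in $\Theta$ and is measurable with respect to $\F_n$, the information available before episode $n$.

We assume that the sets $K(L_n)$ are nonempty and that
\begin{equation}\label{eq:radii}
L_n\text{ is eventually nondecreasing},\qquad L_n\to\infty,\qquad L_n^2=o(\log n).
\end{equation}
This includes the choice of HJZ, namely $L_n=1\vee(\log\log n)^{1/8}$ for large $n$.

\subsection{Convergence and its rate}

Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $\frac2\gamma\Sigma\phi_2$, and let $\varepsilon=e^{-|\kappa|T-k}$. Define
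\begin{equation}\label{eq:V}
V(\psi)=\frac12|\phi_1-\phi_1^*|^2+\sum_{i=1}^d(\lambda_i-1-\log\lambda_i)+\frac\varepsilon2(w-w^*)^2,\qquad U=e^V-1 .
\end{equation}
The middle term equals $\frac2\gamma\tr(\Sigma\phi_2)-\log\det\phi_2$ plus a constant. It is twice the Kullback--Leibler divergence of $\mathcal N(0,\phi_2)$ from $\mathcal N(0,\phi_2^*)$. Thus $V$ and $U$ are smooth, convex and nonnegative on $\Psi$. They involve the unknown coefficients and are used only in the analysis.

The first result describes a single episode.

\begin{theorem}\label{thm:episode}
There are constants $c_0,C>0$, depending only on $m,\sigma,T,x_0,z,\gamma,\kappa$ and $\Theta$, such that the following hold for every $\theta\in\Theta$.
\begin{itemize}
\item[(a)] $\E|G|^4\le e^{CL^2}$ for all $L\ge1$ and $\psi\in K(L)$.
\item[(b)] $\langle\nabla U(\psi),\E G\rangle\ge c_0\,U(\psi)$ for all $\psi\in\Psi$.
\end{itemize}
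\end{theorem}

The proof is in Appendix \ref{app:episode}. The point of (b) is that $c_0$ does not deteriorate as the projection sets grow. This leads to the convergence theorem, proved in Appendix \ref{app:convergence}.

\begin{theorem}\label{thm:convergence}
Let $\psi_n$ follow \eqref{eq:update}, and assume \eqref{eq:radii}.
\begin{itemize}
\item[(a)] For all $\alpha,\beta>0$, we have $\psi_n\to\psi^*$ almost surely.
\item[(b)] If $\alpha\ge4/c_0$, there is a constant $C$ such that $\E|\psi_n-\psi^*|^2\le C/n$ for all $n\ge1$.
\end{itemize}
\end{theorem}

This contains Theorem 2 of HJZ, which likewise takes $\alpha$ sufficiently large. It removes the logarithmic factors, supplies rates for $\phi_2$ and $w$, and does not require $\beta$ or $\kappa$ to be large.

\begin{remark}
The proof also avoids two steps of the original argument that we could not verify. First, the lower bound called $C_R$ in HJZ is used as a constant, but it depends on $(\phi_2,w)$ and is only of order $1/L_n$ at $w=x_0$, $\phi_2=I/L_n$. Second, for $\Sigma\ne I$ the argument passes to a weighted norm, in which the Euclidean projection need not be nonexpansive. Theorem \ref{thm:episode}(b) and Lemma \ref{lem:projection} below take care of these two points.
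\end{remark}

\subsection{Regret in Sharpe ratio}

Performance is measured under the deterministic policy $u=-\phi_1(x-w)$. Its Sharpe ratio $(\E x(T)-x_0)/\sqrt{\operatorname{Var}x(T)}$ equals $\sgn(w-x_0)\SR(\phi_1)$, where
\begin{equation}\label{eq:SR}
\SR(\phi_1)=\frac{e^{Tm^\top\phi_1}-1}{\sqrt{e^{T\phi_1^\top\Sigma\phi_1}-1}} .
\end{equation}
We assign the value $0$ to a riskless position, so $\SR(0)=0$ and $\sgn 0=0$. HJZ define regret through $\SR(\phi_1)$, and we treat the signed version at the same time.

\begin{theorem}\label{thm:regret}
In the setting of Theorem \ref{thm:convergence}(b), there is a constant $C$ such that
\[
\E\sum_{n=1}^N\big(\SR(\phi_1^*)-\SR(\phi_{1,n})\big)\le C(1+\log N)\qquad\text{for all }N\ge1 .
\]
The same bound holds with $\SR(\phi_{1,n})$ replaced by $\sgn(w_n-x_0)\SR(\phi_{1,n})$.
\end{theorem}

This implies Theorem 4 of HJZ. The proof, in Appendix \ref{app:regret}, notes that a bounded function which is smooth near its maximizer loses at most a constant times the squared distance to that point.

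\section{Conclusions}\label{sec:conclusion}

The convergence and regret theorems of HJZ follow from one Lyapunov function, and the same short argument improves the regret from about $\sqrt N$ to $\log N$. Like the original results, ours concern constant coefficients and continuous sampling, and the threshold on $\alpha$ depends on the market. It would be useful to account for the bias caused by a time grid, and to find step sizes that give logarithmic regret without such a threshold.

\appendix
\section*{Appendix}
\section{Proofs of the Theorems}

The positive constants $c$ and $C$ may change from line to line, but never depend on $\psi$, $\theta$, $L$ or $n$. One elementary inequality is used twice:
\begin{equation}\label{eq:CS}
\big(e^{Tm^\top v}-1\big)^2\le(e^k-1)\big(e^{Tv^\top\Sigma v}-1\big),\qquad v\in\R^d .
\end{equation}
To see it, put $b=Tv^\top\Sigma v$. Then $|Tm^\top v|\le\sqrt{kb}$, so $|e^{Tm^\top v}-1|\le\sum_{j\ge1}k^{j/2}b^{j/2}/j!$. Now apply the Cauchy--Schwarz inequality to this series.

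\subsection{Proof of Theorem \ref{thm:episode}}\label{app:episode}

Write
\[
\Delta=\phi_1-\phi_1^*,\qquad q=\Delta^\top\Sigma\Delta,\qquad \delta=w-w^*,\qquad M=\phi_2^{1/2}\Sigma\phi_2^{1/2}-\tfrac\gamma2I .
\]
The eigenvalues of $M$ are $\frac\gamma2(\lambda_i-1)$. By \eqref{eq:action}, the two scores are
\[
s_1:=\frac{\partial\log\pi}{\partial\phi_1}=-D^{1/2}y\,\phi_2^{-1/2}\zeta,\qquad
s_2:=\frac{\partial\log\pi}{\partial\phi_2^{-1}}=\tfrac12\phi_2^{1/2}(I-\zeta\zeta^\top)\phi_2^{1/2},
\]
and $\log\pi$ equals $-\frac12|\zeta|^2-\frac12\log\det(D^{-1}\phi_2)$ plus a constant. It\^o's formula gives
\begin{equation}\label{eq:Z}
Z_i=\int_0^Ts_if\,\dd t+\int_0^T2Dy\,s_i\,u^\top\sigma\,\dd W,\qquad i=1,2,
\end{equation}
where $f=\kappa Dy^2+\theta_1+2\theta_2t+2Dy\,m^\top u+Du^\top\Sigma u+\gamma\log\pi$. Substituting \eqref{eq:action} and using $\Sigma\phi_1-m=\Sigma\Delta$, we get
\begin{equation}\label{eq:f}
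f=f_0-2D^{1/2}y\,\Delta^\top\Sigma\phi_2^{1/2}\zeta+\zeta^\top M\zeta,
\end{equation}
where $f_0$ does not depend on $\zeta$.

\subsubsection*{Moment bound}

Let $\psi\in K(L)$. Then $|y(0)|\le CL$ and $\E_\zeta|u|^2\le CL^2(1+y^2)$. By It\^o's formula, the drift of $y^{16}$ is
\[
\E_\zeta\big[16y^{15}m^\top u+120y^{14}u^\top\Sigma u\big]\le CL^2(1+y^{16}).
\]
Gronwall's inequality gives $\sup_{t\le T}\E y(t)^{16}\le e^{CL^2}$. The integrands in \eqref{eq:Z} are polynomials in $(y,\zeta)$ of degree at most four, with coefficients bounded by $CL^C$. Jensen's inequality and the Burkholder--Davis--Gundy inequality therefore give $\E|Z_i|^4\le e^{CL^2}$. Since $x(T)-z=y(T)+w-z$, part (a) follows. Every $\psi\in\Psi$ lies in some $K(L)$, so the stochastic integrals in \eqref{eq:Z} always have mean zero.

\subsubsection*{Mean increments}

Both scores have $\zeta$-mean zero, $s_1$ is odd in $\zeta$, and $s_2$ is even. Also $\E_\zeta[(\zeta\zeta^\top-I)\,\zeta^\top M\zeta]=2M$. Hence \eqref{eq:Z} and \eqref{eq:f} yield
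\begin{equation}\label{eq:meanZ}
\E Z_1=2\Sigma\Delta\int_0^Tg(t)\,\dd t,\qquad \E Z_2=-T\phi_2^{1/2}M\phi_2^{1/2},
\end{equation}
where $g(t)=D(t)\,\E y(t)^2$. Since $\phi_1^\top\Sigma\phi_1-2m^\top\phi_1=q-k/T$, It\^o's formula gives
\[
g'=(q+\kappa-k/T)\,g+\tr(\Sigma\phi_2),\qquad g(0)=e^{-\kappa T}(x_0-w)^2 .
\]
Solving this linear equation and using $q\ge0$ and $\varepsilon=e^{-|\kappa|T-k}$, we obtain
\begin{equation}\label{eq:g}
g(t)\ge\varepsilon\big[(x_0-w)^2e^{qt}+t\tr(\Sigma\phi_2)\big].
\end{equation}
Finally, $\E y(T)=(x_0-w)e^{-Tm^\top\phi_1}$. With $\rho=1-e^{-k}$ we have $\rho w^*=z-x_0e^{-k}$, and so
\begin{equation}\label{eq:meanw}
\E[x(T)-z]=\rho\delta+e^{-k}(x_0-w)\big(e^{-Tm^\top\Delta}-1\big).
\end{equation}

\subsubsection*{Drift of the Lyapunov function}

The gradient of $V$ is
\begin{equation}\label{eq:grad}
\nabla V=\big(\Delta,\ \tfrac2\gamma\Sigma-\phi_2^{-1},\ \varepsilon\delta\big),
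\end{equation}
and its middle entry equals $\frac2\gamma\phi_2^{-1/2}M\phi_2^{-1/2}$. Put $S=\sum_i(\lambda_i-1)^2$. By \eqref{eq:meanZ} and \eqref{eq:g}, the first two contributions to $\langle\nabla V,\E G\rangle$ satisfy
\begin{align}
\langle\Delta,\E Z_1\rangle&\ge2\varepsilon(x_0-w)^2(e^{qT}-1)+\varepsilon T^2q\tr(\Sigma\phi_2),\label{eq:one}\\
\big\langle\tfrac2\gamma\Sigma-\phi_2^{-1},-\E Z_2\big\rangle&=\tfrac{2T}\gamma\tr M^2=\tfrac{\gamma T}2S .\label{eq:two}
\end{align}
For the third, apply Young's inequality to \eqref{eq:meanw}, and then \eqref{eq:CS} with $v=-\Delta$:
\begin{align}
\delta\,\E[x(T)-z]&\ge\frac\rho2\delta^2-\frac{e^{-2k}}{2\rho}(x_0-w)^2\big(e^{-Tm^\top\Delta}-1\big)^2\notag\\
&\ge\frac\rho2\delta^2-\frac{e^{-k}}2(x_0-w)^2(e^{qT}-1).\label{eq:three}
\end{align}
Add \eqref{eq:one}, \eqref{eq:two} and $\varepsilon$ times \eqref{eq:three}. The negative term is absorbed by the first term of \eqref{eq:one}, which leaves
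\begin{equation}\label{eq:sum}
\langle\nabla V,\E G\rangle\ge\varepsilon T^2q\tr(\Sigma\phi_2)+\frac{\gamma T}2S+\frac{\varepsilon\rho}2\delta^2 .
\end{equation}

If $S\ge1/4$, the right side of \eqref{eq:sum} is at least $\gamma T/8$. If $S<1/4$, every $\lambda_i$ exceeds $1/2$. Then $\tr(\Sigma\phi_2)\ge\gamma/4$, and $\log\lambda\ge1-1/\lambda$ gives
\[
\lambda_i-1-\log\lambda_i\le(\lambda_i-1)^2/\lambda_i\le2(\lambda_i-1)^2 .
\]
Since $q\ge c|\Delta|^2$, the right side of \eqref{eq:sum} is then at least $cV$. In both cases
\[
\langle\nabla V,\E G\rangle\ge c_0\min(1,V)\ge c_0(1-e^{-V})
\]
for a constant $c_0>0$. Multiplying by $e^V$ proves (b). \qed

\subsection{Proof of Theorem \ref{thm:convergence}}\label{app:convergence}

We first record three properties of $U$.
\begin{itemize}
\item[(U1)] On $K(L)$ we have $V\le CL^2$, and the first three derivatives of $V$ are bounded by $CL^3$. Hence $U$ and its first three derivatives are bounded there by $e^{CL^2}$.
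\item[(U2)] The set $\{U\le1\}$ lies in some fixed $K(L_0)$, because $\lambda-1-\log\lambda\to\infty$ as $\lambda\to0$ or $\lambda\to\infty$.
\item[(U3)] $|\psi-\psi^*|^2\le CU(\psi)$ on $\Psi$. For $\phi_1$ and $w$ this follows from $U\ge V$. For $\phi_2$, the cubic Taylor bound $e^{\lambda-1}\ge\lambda+(\lambda-1)^2(\lambda+2)/6$ gives $U\ge e^{\lambda_i-1}/\lambda_i-1\ge(\lambda_i-1)^2/6$ for each $i$. It remains to note that $\sum_i(\lambda_i-1)^2=\frac4{\gamma^2}|\Sigma^{1/2}(\phi_2-\phi_2^*)\Sigma^{1/2}|^2$.
\end{itemize}

\subsubsection*{Effect of the projection}

\begin{lemma}\label{lem:projection}
For all sufficiently large $L$, all $\psi\in K(L)$ and all $v\in\R^d\times\mathbb S^d\times\R$,
\[
U\big(\Pi_{K(L)}(\psi-v)\big)\le U(\psi)-\langle\nabla U(\psi),v\rangle+\|\nabla^2U(\psi)\|\,|v|^2+e^{CL^2}|v|^3 .
\]
\end{lemma}

\begin{proof}
Write $K=K(L)$, and take $L$ so large that $\psi^*\in K$, $L>2\|\Sigma\|/\gamma$ and $L>\gamma d\|\Sigma^{-1}\|/2$. We claim that every $P=(\phi_1,\phi_2,w)\in K$ satisfies $P-\tau\nabla V(P)\in K$ for small $\tau>0$.

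By \eqref{eq:grad}, the components $\phi_1$ and $w$ move toward $\phi_1^*$ and $w^*$, so they remain feasible. The component $\phi_2$ moves in the direction $A=\phi_2^{-1}-\frac2\gamma\Sigma$. For the lower constraint,
\[
\phi_2+\tau A\succeq\phi_2+\tau\big(\phi_2^{-1}-\tfrac2\gamma\|\Sigma\|I\big).
\]
The eigenvalues on the right are $\ell+\tau(1/\ell-2\|\Sigma\|/\gamma)$, where $\ell\ge1/L$ runs over the eigenvalues of $\phi_2$. Each is at least $1/L$ for small $\tau$: by continuity if $\ell>1/L$, and by the choice of $L$ if $\ell=1/L$. The upper constraint matters only if $|\phi_2|=L$. In that case $\tr\phi_2\ge L$, so
\[
\langle\phi_2,A\rangle=d-\tfrac2\gamma\tr(\Sigma\phi_2)\le d-\tfrac2\gamma L/\|\Sigma^{-1}\|<0,
\]
and $|\phi_2+\tau A|<L$ for small $\tau$. This proves the claim.

Now let $P=\Pi_K(\psi-v)$. Then $\langle\psi-v-P,Q-P\rangle\le0$ for every $Q\in K$. Taking $Q=P-\tau\nabla V(P)$ and recalling that $\nabla U=e^V\nabla V$, we get $\langle\nabla U(P),P-\psi+v\rangle\le0$. By convexity of $U$,
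\[
U(P)-U(\psi)\le\langle\nabla U(P),P-\psi\rangle\le-\langle\nabla U(P),v\rangle .
\]
The segment from $\psi$ to $P$ lies in $K$, and $|P-\psi|\le|v|$ because the projection is nonexpansive. Taylor's formula and (U1) give
\[
|\nabla U(P)-\nabla U(\psi)|\le\|\nabla^2U(\psi)\|\,|v|+e^{CL^2}|v|^2,
\]
which completes the proof.
\end{proof}

\subsubsection*{The recursion}

Let $U_n=U(\psi_n)$ and $\eta_n=e^{CL_n^2}$, with $C$ large enough for the bounds below. By \eqref{eq:radii}, $a_n\eta_n\to0$. For large $n$ we have $\psi_n\in K(L_{n-1})\subset K(L_n)$. Lemma \ref{lem:projection} with $v=a_nG_n$ and Theorem \ref{thm:episode} then give
\[
\E[U_{n+1}\mid\F_n]\le(1-c_0a_n)U_n+a_n^2B_n+a_n^3\eta_n,\qquad B_n:=\|\nabla^2U(\psi_n)\|\;\E\big[|G_n|^2\mid\F_n\big].
\]
By (U1) and Theorem \ref{thm:episode}(a), $B_n\le\eta_n$. When $U_n\le1$, property (U2) lets us apply the same two bounds on $K(L_0)$, so that $B_n\le C$. Thus $B_n\le C+\eta_nU_n$ in all cases. Since $a_n\eta_n\to0$, there is a deterministic $n_0\ge2$ such that
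\begin{equation}\label{eq:rec}
\E[U_{n+1}\mid\F_n]\le\Big(1-\frac{c_0}2a_n\Big)U_n+Ca_n^2,\qquad n\ge n_0 .
\end{equation}
Each $U_n$ is a bounded random variable, because $\psi_n$ lies in a deterministic compact subset of $\Psi$.

\subsubsection*{Almost sure convergence}

By \eqref{eq:rec}, $U_n+C\sum_{j\ge n}a_j^2$ is a nonnegative supermartingale for $n\ge n_0$, so $U_n$ converges almost surely. Taking expectations in \eqref{eq:rec} and summing gives $\E\sum_na_nU_n<\infty$. As $\sum_na_n=\infty$, the limit of $U_n$ is zero. By (U3), this proves (a).

\subsubsection*{Mean-square rate}

Let $\alpha\ge4/c_0$ and write $s=n+\beta$. Then \eqref{eq:rec} gives $\E U_{n+1}\le(1-2/s)\,\E U_n+C'/s^2$ for $n\ge n_0$ and some constant $C'$. Enlarge $C'$ so that $\E U_{n_0}\le C'/(n_0+\beta)$. If $n\ge n_0$ and $\E U_n\le C'/s$, then
\[
\E U_{n+1}\le\frac{C'(s-1)}{s^2}\le\frac{C'}{s+1}.
\]
By induction, $\E U_n\le C'/(n+\beta)$ for all $n\ge n_0$. The finitely many earlier terms are finite, so (b) follows from (U3). \qed

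\subsection{Proof of Theorem \ref{thm:regret}}\label{app:regret}

Under $u=-\phi_1(x-w)$, the process $x-w$ is a geometric Brownian motion. Hence
\begin{align*}
\E x(T)-x_0&=(w-x_0)\big(1-e^{-Tm^\top\phi_1}\big),\\
\operatorname{Var}x(T)&=(w-x_0)^2e^{-2Tm^\top\phi_1}\big(e^{T\phi_1^\top\Sigma\phi_1}-1\big),
\end{align*}
which confirms that the Sharpe ratio is $\sgn(w-x_0)\SR(\phi_1)$, with $\SR$ as in \eqref{eq:SR}.

Let $F(\psi)$ denote either $\SR(\phi_1)$ or $\sgn(w-x_0)\SR(\phi_1)$. By \eqref{eq:CS}, $|F|\le\sqrt{e^k-1}=F(\psi^*)$ on $\Psi$. Since $\phi_1^*\ne0$ and $w^*>x_0$, the function $F$ is smooth near its maximizer $\psi^*$, and so $\nabla F(\psi^*)=0$. Therefore
\[
0\le F(\psi^*)-F(\psi)\le C|\psi-\psi^*|^2,\qquad\psi\in\Psi .
\]
This holds on a small ball around $\psi^*$ by Taylor's formula, and outside the ball because $F$ is bounded. Theorem \ref{thm:convergence}(b) now gives
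\[
\E\sum_{n=1}^N\big(F(\psi^*)-F(\psi_n)\big)\le\sum_{n=1}^N\frac Cn\le C(1+\log N).
\]
This proves both assertions. \qed

\end{document}
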